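\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{as}{Assumption}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\by}{\bar{\mathbf{y}}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Sr}{\mathcal{S}_{\rho}}
\newcommand{\Sx}{\mathcal{S}_{\mathbf{x}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Tx}{\mathcal{T}_{\mathbf{x}}}
\newcommand{\Tl}{\mathcal{T}_{\lambda}}
\newcommand{\Txl}{\mathcal{T}_{\mathbf{x}\lambda}}
\newcommand{\U}{\mathcal{U}}
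\newcommand{\Ul}{\mathcal{U}_{\lambda}}
\newcommand{\LK}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\GL}{\mathcal{G}_{\lambda}}
\newcommand{\ho}{\hat{\omega}}

\title{A Short Proof of the Error Bounds for Projected-regularized\\
Algorithms over Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lin and Cevher on regularized least-squares regression with projection over a Hilbert space. It covers all the norms and smoothness levels of the original statement, in the attainable and non-attainable cases alike. Subtracting the population version of iterated ridge regression from the projected empirical version gives an error recursion, which is controlled by the Cauchy--Schwarz inequality. No perturbation bound for powers of operators is needed, and the only imported results are two Bernstein inequalities. A scalar identity and one interpolation step extend the theorem to general filter functions. We also recover the rates for randomized sketches and plain Nystr\"om subsampling.
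\end{abstract}

\section{Introduction}

Let $H$ be a separable real Hilbert space and $\rho$ a probability measure on $H\times\R$. Given $n$ independent draws $(x_i,y_i)$ from $\rho$, least-squares regression asks for an approximate solution of
\begin{equation}\label{eq:risk}
\inf_{\omega\in H}\int_{H\times\R}(\la\omega,x\ra-y)^2\,d\rho(x,y).
\end{equation}
Kernel regression is the special case in which $x$ is a feature vector. To save computation, one often regularizes the empirical problem on a small subspace $S\subseteq H$. This subspace is spanned by some of the inputs in Nystr\"om methods, and by random linear combinations of the inputs in sketching.

For ridge regression with fixed design, these methods were analyzed in \cite{Bach,AM,YPW}. For random design, optimal rates for Nystr\"om methods were obtained in \cite{RCR,MPS}, assuming that \eqref{eq:risk} has a minimizer. Lin and Cevher \cite[Theorem 1]{LC18} then proved a bound for an arbitrary subspace, in a scale of norms, which needs no minimizer and does not saturate. See \cite{LC20} for the journal version, and \cite{WW} for a recent extension under embedding conditions.

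The proof in \cite{LC18} applies the residual of the filter, a function of the projected empirical covariance, to a vector whose smoothness is measured by the true covariance. Powers of the true, the empirical and the projected covariances must therefore be compared. This takes the Cordes inequality, H\"older and Lipschitz bounds for $A\mapsto A^s$, separate arguments for low and high smoothness, and four probabilistic lemmas from earlier papers.

In this paper we avoid that comparison. The estimator in the theorem is the result of finitely many ridge steps, and we follow its distance to the projected population iterate through these steps. Each step adds a sampling error and a projection error, and does not amplify the error already present (Proposition~\ref{pro:rec}). Smoothness enters only through the population iterates, where it is a matter of scalar inequalities. The resulting bound is a single formula that implies both cases of \cite[Theorem 1]{LC18}.

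Comparing two iterations is an established idea. It was used for gradient methods in \cite{YRC} and, with Nystr\"om subsampling, in \cite{LR}. The closest works we know are \cite{BMR}, which unfolds the iterated Tikhonov recursion for self-concordant losses (in the attainable case, without projection), and \cite{TS}, which compares empirical and population Tikhonov iterates in conditional moment models. Testing an error equation against the error is the usual energy argument for Galerkin methods. Our probabilistic estimates follow \cite{SZ,CDV,RCR,LRRC,LC18}, and we derive them in full from Bernstein's inequalities. Our contribution is to show that this elementary route yields the whole theorem, and that general filters reduce to it.

Section~\ref{sec:alg} fixes notation and describes the algorithms. Section~\ref{sec:res} states the assumptions and results, and Section~\ref{sec:proof} contains all the proofs.

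\section{Learning with Projected-regularized Algorithms}\label{sec:alg}

This section recalls the setting of \cite{LC18}.

\subsection{Notations and Auxiliary Operators}

Let $\rho_X$ be the marginal of $\rho$ on $H$, and suppose that $\|x\|\le\kappa$ almost surely, where $\kappa\ge1$. We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, and $\|\cdot\|$ for the norm of $H$, Euclidean norms and operator norms. Define $\Sr:H\to L^2_{\rho_X}$ by $\Sr\omega=\la\omega,\cdot\ra$, and $\Sx:H\to\R^n$ by $\Sx\omega=n^{-1/2}(\la\omega,x_i\ra)_{i}$. Put $\by=n^{-1/2}(y_i)_i$ and
\[
\T=\Sr^*\Sr=\E[x\otimes x],\qquad \LK=\Sr\Sr^*,\qquad
\Tx=\Sx^*\Sx=\frac1n\sum_{i=1}^n x_i\otimes x_i .
\]
These operators are positive and have trace at most $\kappa^2$. We exclude the trivial case $\T=0$. A subscript $\lambda$ on $\T$, $\Tx$, $\LK$, or on the operator $\U$ below, means that $\lambda I$ is added.

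Let $f_\rho(x)=\E[y|x]$, and let $f_H$ be its orthogonal projection onto the closure of the range of $\Sr$. Negative powers of $\LK$ are taken on this closure. We have
\begin{equation}\label{eq:normal}
\E[yx]=\Sr^*f_\rho=\Sr^*f_H ,
\end{equation}
and the excess risk of $\omega$ in \eqref{eq:risk} is $\|\Sr\omega-f_H\|_\rho^2$.

Let $P$ be the orthogonal projection onto a closed subspace $S\subseteq H$, which may depend on the data. Set
\[
\U=P\Tx P,\qquad b=P\Sx^*\by,\qquad \|v\|_{\x}=\|\Txl^{1/2}v\| .
\]
For $v\in S$ we have $\|v\|_{\x}=\|\Ul^{1/2}v\|$. The \emph{projection error} is
\begin{equation}\label{eq:Delta}
\Delta=\|(I-P)\T^{1/2}\|^2=\|(I-P)\Sr^*\|^2=\sup_{v\perp S,\ \|v\|\le1}\la\T v,v\ra .
\end{equation}
Each of the three expressions equals $\|(I-P)\T(I-P)\|$.

\subsection{Projected-regularized Algorithms}

Fix $\lambda\in[1/n,1]$. Let $\varphi_0=0$ and $\varphi_k(u)=\sum_{i=1}^k\lambda^{i-1}(u+\lambda)^{-i}$. For $u\ge0$ and $k\ge1$,
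\begin{equation}\label{eq:phi}
(u+\lambda)\varphi_k(u)=\lambda\varphi_{k-1}(u)+1,\qquad
1-u\varphi_k(u)=\Big(\frac{\lambda}{u+\lambda}\Big)^k,\qquad
0\le\varphi_k(u)\le\frac{k}{u+\lambda}.
\end{equation}

\begin{alg}\label{alg:ridge}
Let $\ho_k=\varphi_k(\U)b\in S$. Equivalently,
\begin{equation}\label{eq:emp}
\ho_0=0,\qquad \Ul\ho_k=\lambda\ho_{k-1}+b .
\end{equation}
Projected iterated ridge regression of order $\tau\in\{1,2,\dots\}$ returns $\ho=\ho_\tau$ and $\hat f=\Sr\ho$.
\end{alg}

Theorem 1 of \cite{LC18} is stated for this algorithm. A remark in that paper extends it to the following family, which we also cover.

\begin{alg}\label{alg:filter}
Let $\GL$ be a filter function with real qualification $\tau\ge1$. This means that, for constants $E$ and $F$,
\begin{equation}\label{eq:filter}
|\GL(u)|\le\frac{E}{u+\lambda},\qquad
|1-u\GL(u)|\le F\Big(\frac{\lambda}{u+\lambda}\Big)^{\tau},\qquad 0<u\le\kappa^2 .
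\end{equation}
The algorithm returns $\ho=\GL(\U)b\in S$ and $\hat f=\Sr\ho$.
\end{alg}

The value $\GL(0)$ plays no role, because $b$ lies in the range of $\U=(P\Sx^*)(P\Sx^*)^*$.

\section{Convergence Results}\label{sec:res}

We list the assumptions, state the main theorem, and then specialize it to two choices of $S$.

\subsection{Assumptions}

The three assumptions are those of \cite{LC18}. They concern the outputs, the target function and the capacity, respectively.

\begin{as}\label{as:noise}
For some $M,Q>0$ and all integers $p\ge2$, $\E[|y|^p\,|\,x]\le\frac12p!M^{p-2}Q^2$ almost surely.
\end{as}

Taking $p=2$ gives $|f_\rho|\le Q$ almost surely.

\begin{as}\label{as:source}
For some $B,R,\zeta\ge0$, we have $\E[(f_H(x)-f_\rho(x))^2\,x\otimes x]\preceq B^2\T$, and $f_H=\LK^\zeta g$ with $\|g\|_\rho\le R$.
\end{as}

\begin{as}\label{as:cap}
For some $\gamma\in[0,1]$ and $c_\gamma>0$, $\N(u):=\tr(\T(\T+uI)^{-1})\le c_\gamma u^{-\gamma}$ for all $u>0$.
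\end{as}

\subsection{Results for Projected-regularized Algorithms}

The constants $C,C_0,C_1$, and those implied by $\lesssim$, depend only on $\kappa,c_\gamma,\gamma,\zeta,B,M,Q,R,\tau$ and $\|\T\|$, and also on $E,F$ for Algorithm~\ref{alg:filter}. For $\delta\in(0,1)$ and $\theta\in[0,1]$, write
\[
\ell=\log\frac3\delta>1,\qquad
t_{\theta,n}=1\vee(\theta^{-1}\wedge\log n^\gamma),\qquad
\Lambda=\lambda^{(\zeta\wedge1)-1}.
\]

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{as:noise}--\ref{as:cap} hold and that $\tau\ge\zeta$. Let $\lambda=n^{\theta-1}$ with $\theta\in[0,1]$, and let $0\le a\le\frac12\wedge\zeta$. With probability at least $1-\delta$, simultaneously for all $P$, the output of Algorithm~\ref{alg:ridge} or~\ref{alg:filter} satisfies
\begin{equation}\label{eq:main}
\|\LK^{-a}(\hat f-f_H)\|_\rho\lesssim
\ell^{2-a}\,t_{\theta,n}^{1-a}\,\lambda^{-a}
\Big(\lambda^\zeta+\frac1{\sqrt{n\lambda^\gamma}}+\Lambda\Delta\Big)+\Lambda\Delta^{1-a}.
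\end{equation}
\end{thm}

\begin{rem}
The two bounds in \cite[Theorem 1]{LC18} are
\begin{align*}
&\ell^2t_{\theta,n}^{1-a}\lambda^{-a}\Big(\lambda^\zeta+\frac1{\sqrt{n\lambda^\gamma}}
+\lambda^{\zeta-1}(\Delta+\Delta^{1-a}\lambda^a)\Big)&&\text{if }\zeta\le1,\\
&\ell^2\lambda^{-a}\Big(\lambda^\zeta+\frac1{\sqrt{n\lambda^\gamma}}
+\Delta+\lambda\Delta^{(\zeta-1)\wedge1}+\Delta^{1-a}\lambda^a\Big)&&\text{if }\zeta\ge1,\ \lambda\ge n^{-1/2}.
\end{align*}
Both follow from \eqref{eq:main}. In the first case $\Lambda=\lambda^{\zeta-1}$, and in the second $\Lambda=1$ and $t_{\theta,n}\le2$. For $\zeta\ge1$, \eqref{eq:main} also covers $1/n\le\lambda<n^{-1/2}$.
\end{rem}

In the three corollaries below, we keep the assumptions of Theorem~\ref{thm:main} and set
\begin{equation}\label{eq:choice}
\lambda=n^{-\frac1{1\vee(2\zeta+\gamma)}},\qquad
\mu=\lambda^{\frac{(\zeta\vee1)-a}{1-a}},\qquad
t_n=\begin{cases}1\vee\log n^\gamma&\text{if }2\zeta+\gamma\le1,\\ 1&\text{otherwise.}\end{cases}
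\end{equation}

\begin{corollary}\label{cor:rate}
With probability at least $1-\delta$, for all $P$,
\[
\|\LK^{-a}(\hat f-f_H)\|_\rho\lesssim\ell^2\,t_n^{1-a}\,(1+\Delta/\mu)\,\lambda^{\zeta-a}.
\]
\end{corollary}

Thus any subspace with $\Delta\lesssim\mu$ retains the rate obtained in \cite{LRRC} for $P=I$.

\subsection{Results for Sketched-regularized Algorithms}

Let $n\ge2$, and let $\G\in\R^{m\times n}$ be a random matrix independent of the sample. Suppose that, for constants $c_0>0$ and $\beta\ge0$,
\begin{equation}\label{eq:JL}
\mathbb{P}\big(\big|\|\G\w\|^2-1\big|\ge\epsilon\big)\le2\exp\Big(-\frac{\epsilon^2m}{c_0\log^\beta n}\Big)
\qquad\text{whenever }\|\w\|=1,\ 0<\epsilon<1 .
\end{equation}

\begin{corollary}\label{cor:sketch}
Let $S$ be the range of $\Sx^*\G^*$. There is a constant $C$ such that, if $m\ge Cc_0(\mu^{-\gamma}+\ell)\log^\beta n$, then with probability at least $1-\delta$,
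\begin{equation}\label{eq:rate}
\|\LK^{-a}(\hat f-f_H)\|_\rho\lesssim\ell^3\,t_n^{2-a}\,n^{-\frac{\zeta-a}{1\vee(2\zeta+\gamma)}} .
\end{equation}
\end{corollary}

This is \cite[Corollary 4]{LC18}, with fewer logarithmic factors in the condition on $m$.

\subsection{Results for Nystr\"om Regularized Algorithms}

\begin{corollary}\label{cor:nys}
Let $S=\operatorname{span}\{x_1,\dots,x_m\}$ with $(1+\log n^\gamma)/\mu\le m\le n$. Then \eqref{eq:rate} holds with probability at least $1-\delta$.
\end{corollary}

This is \cite[Corollary 5]{LC18}. We do not revisit the application to leverage score sampling.

\section{Proof}\label{sec:proof}

Sections~\ref{sec:det} and~\ref{sec:main} prove Theorem~\ref{thm:main} for Algorithm~\ref{alg:ridge}, and hence the theorem as stated in \cite{LC18}. Section~\ref{sec:filter} treats general filters, and Section~\ref{sec:cor} proves the corollaries. Iteration indices never exceed $\tau+1$, so we absorb them into the constants.

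\subsection{Deterministic Estimates}\label{sec:det}

Define the population iterates by $\omega_k=\Sr^*h_k$, where $h_k=\varphi_k(\LK)f_H$. By \eqref{eq:phi} and $\T\Sr^*=\Sr^*\LK$,
\begin{equation}\label{eq:pop}
\omega_0=0,\qquad \Tl\omega_k=\lambda\omega_{k-1}+\Sr^*f_H .
\end{equation}

\begin{lemma}\label{lem:pop}
Under Assumption~\ref{as:source}, for $1\le k\le\tau+1$ and $0\le a\le\zeta$,
\[
\|\LK^{-a}(\Sr\omega_k-f_H)\|_\rho\lesssim\lambda^{(\zeta-a)\wedge k},\qquad
\|h_k\|_\rho\lesssim\Lambda,\qquad
\|\omega_k\|\lesssim\lambda^{(\zeta\wedge\frac12)-\frac12}.
\]
\end{lemma}

\begin{proof}
For $0\le u\le\kappa^2$ and $p\ge0$,
\[
u^p\Big(\frac\lambda{u+\lambda}\Big)^k\le
u^{p-(p\wedge k)}\Big(\frac{u\lambda}{u+\lambda}\Big)^{p\wedge k}\le\kappa^{2p}\lambda^{p\wedge k}.
\]
Since $f_H-\Sr\omega_k=\lambda^k\LK_\lambda^{-k}\LK^\zeta g$, taking $p=\zeta-a$ proves the first bound. The case $k=1$ of the display and \eqref{eq:phi} give $u^p\varphi_k(u)\le k\kappa^{2p}\lambda^{(p\wedge1)-1}$. Take $p=\zeta$ to bound $\|h_k\|_\rho$, and $p=\zeta+\frac12$ to bound $\|\omega_k\|=\|\LK^{1/2}h_k\|_\rho$.
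\end{proof}

Next we compare \eqref{eq:emp} with \eqref{eq:pop}. Put
\[
e_k=\ho_k-P\omega_k,\qquad v_k=(I-P)\omega_k,\qquad
\xi_k=(\Sx^*\by-\Tx\omega_k)-(\Sr^*f_H-\T\omega_k).
\]
The following inequality is the core of the proof.

\begin{pro}\label{pro:rec}
For every $P$ and every $k\ge1$,
\[
\|e_k\|_{\x}\le\|e_{k-1}\|_{\x}+\|\Txl^{-1/2}\xi_k\|+\|\Tx^{1/2}v_k\| .
\]
\end{pro}

\begin{proof}
Equation \eqref{eq:pop} can be written as $\Txl\omega_k=\lambda\omega_{k-1}+\Sx^*\by-\xi_k$. Apply $P$ and subtract the result from \eqref{eq:emp}:
\[
\Ul e_k=\lambda e_{k-1}+P\xi_k+P\Tx v_k .
\]
The inner product with $e_k\in S$ is
\[
\|e_k\|_{\x}^2=\lambda\la e_{k-1},e_k\ra+\la\Txl^{-1/2}\xi_k,\Txl^{1/2}e_k\ra+\la\Tx^{1/2}v_k,\Tx^{1/2}e_k\ra .
\]
Now use the Cauchy--Schwarz inequality, noting that $\sqrt\lambda\|v\|$ and $\|\Tx^{1/2}v\|$ are both at most $\|v\|_{\x}$.
\end{proof}

\subsection{Proof for Projected-regularized Algorithms}\label{sec:main}

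We use two standard forms of Bernstein's inequality. In each, the conclusion holds with probability at least $1-\delta$.

\begin{itemize}
\item[(B1)] (\cite{PS}; see \cite[Proposition 2]{CDV}.) Let $Z_1,\dots,Z_n$ be independent copies of a random vector $Z\in H$ with $\E\|Z\|^p\le\frac12p!K^{p-2}\sigma^2$ for all integers $p\ge2$. Then
\[
\Big\|\frac1n\sum_iZ_i-\E Z\Big\|\le4\Big(\frac Kn+\frac\sigma{\sqrt n}\Big)\log\frac2\delta .
\]
(The cited form has centered moments and constant $2$; use $\E\|Z-\E Z\|^p\le2^p\E\|Z\|^p$.)

\item[(B2)] (\cite{Minsker,Tropp}.) Let $X_1,\dots,X_n$ be i.i.d.\ centered self-adjoint Hilbert--Schmidt operators with $\|X_i\|\le K$ and $\E X_i^2\preceq V$, where $V\ne0$ is of trace class. Then, for an absolute constant $c$,
\[
\Big\|\frac1n\sum_iX_i\Big\|\le c\Big(\frac{K\nu}n+\sqrt{\frac{\|V\|\nu}n}\Big),\qquad
\nu=\log\frac{4\tr V}{\|V\|\delta}.
\]
\end{itemize}

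Each of them gives one lemma. Neither lemma involves $P$.

\begin{lemma}\label{lem:cov}
Under Assumption~\ref{as:cap}, there is a constant $C_1$ such that, for $\eta=C_1(\ell+\log n^\gamma)/n$, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:cov}
\T\preceq2\Tx+\eta I\qquad\text{and}\qquad\Tx\preceq2\T+\eta I .
\end{equation}
\end{lemma}

\begin{proof}
Take $C_1\ge1$, so that $\eta\ge1/n$. With $\T_\eta=\T+\eta I$, let $X_i=\T_\eta^{-1/2}(x_i\otimes x_i-\T)\T_\eta^{-1/2}$. This is a difference of two positive operators of norm at most $K=\kappa^2/\eta$. Hence $\|X_i\|\le K$, and $\E X_i^2\preceq V:=K\T\T_\eta^{-1}$. We have $\|V\|\le K$ and, since $\eta\N(\eta)\le\tr\T\le\kappa^2$,
\[
\frac{\tr V}{\|V\|}=\N(\eta)\Big(1+\frac\eta{\|\T\|}\Big)\le c_\gamma n^\gamma+\frac{\kappa^2}{\|\T\|}.
\]
In (B2) at level $\delta/2$ we therefore have $\nu\le C_0(\ell+\log n^\gamma)$, with $C_0$ independent of $C_1$. So $K\nu/n\le\kappa^2C_0/C_1$. For $C_1$ large enough, (B2) gives $\|\frac1n\sum_iX_i\|\le\frac12$. This says $\pm(\Tx-\T)\preceq\frac12(\T+\eta I)$, which implies \eqref{eq:cov}.
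\end{proof}

\begin{lemma}\label{lem:noise}
Under Assumptions \ref{as:noise}--\ref{as:cap}, with probability at least $1-\delta/2$,
\[
\|\Tl^{-1/2}\xi_k\|\lesssim\ell\Big(\lambda^\zeta+\frac1{\sqrt{n\lambda^\gamma}}\Big)\qquad\text{for all }1\le k\le\tau+1 .
\]
\end{lemma}

\begin{proof}
Let $s=\zeta\wedge\frac12$, $f_k=\Sr\omega_k$ and $\psi=\Tl^{-1/2}x$. Then $\|\psi\|\le\kappa\lambda^{-1/2}$ and $\E\|\psi\|^2=\N(\lambda)$. By \eqref{eq:normal}, $\Tl^{-1/2}\xi_k$ is the centered sample mean of $y\psi$ minus that of $f_k(x)\psi$.

By Assumption~\ref{as:noise}, $y\psi$ satisfies the hypothesis of (B1) with $K=M\kappa\lambda^{-1/2}$ and $\sigma^2=Q^2\N(\lambda)$. By Lemma~\ref{lem:pop}, $\|f_k(x)\psi\|\le\kappa^2\lambda^{-1/2}\|\omega_k\|\lesssim\lambda^{s-1}$. Also $|f_k|\le|f_k-f_H|+|f_H-f_\rho|+Q$, so Assumption~\ref{as:source} and Lemma~\ref{lem:pop} give
\[
\E\|f_k(x)\psi\|^2\le\frac{3\kappa^2}\lambda\|f_k-f_H\|_\rho^2+3(B^2+Q^2)\N(\lambda)\lesssim\lambda^{2s-1}+\lambda^{-\gamma}.
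\]
Thus (B1) applies to both vectors with $K\lesssim\lambda^{s-1}$ and $\sigma^2\lesssim\lambda^{2s-1}+\lambda^{-\gamma}$. A union bound over at most $\tau+2$ events yields
\[
\|\Tl^{-1/2}\xi_k\|\lesssim\ell\Big(\frac{\lambda^s}{n\lambda}+\frac{\lambda^s}{\sqrt{n\lambda}}+\frac1{\sqrt{n\lambda^\gamma}}\Big).
\]
Since $n\lambda\ge1$, the first term is at most the second. The second is at most $\lambda^\zeta$ if $s=\zeta$, and at most the third if $s=\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for Algorithm~\ref{alg:ridge}]
Work on the event where the conclusions of Lemmas~\ref{lem:cov} and~\ref{lem:noise} hold. Put
\[
q=2+\frac\eta\lambda,\qquad \Phi=\lambda^\zeta+\frac1{\sqrt{n\lambda^\gamma}}+\Lambda\Delta .
\]
From \eqref{eq:cov}, $n\lambda=n^\theta$ and $n^{-\theta}\log n^\gamma\le\theta^{-1}\wedge\log n^\gamma$, we get
\begin{equation}\label{eq:q}
\Tl\preceq q\Txl,\qquad\Txl\preceq q\Tl,\qquad q\lesssim\ell\,t_{\theta,n}.
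\end{equation}

We bound the two increments in Proposition~\ref{pro:rec}. The first satisfies $\|\Txl^{-1/2}\xi_k\|\le\sqrt q\,\|\Tl^{-1/2}\xi_k\|\lesssim\sqrt q\,\ell\,\Phi$. For the second, $v_k=(I-P)\Sr^*h_k$ is orthogonal to $S$, so \eqref{eq:Delta} and Lemma~\ref{lem:pop} give
\begin{equation}\label{eq:v}
\|v_k\|\lesssim\Lambda\sqrt\Delta,\qquad\|\T^{1/2}v_k\|\lesssim\Lambda\Delta .
\end{equation}
Then, by \eqref{eq:cov},
\[
\|\Tx^{1/2}v_k\|\lesssim\Lambda\big(\Delta+\sqrt{\eta\Delta}\big)\lesssim\sqrt q\,\ell\,\Phi .
\]
The last step uses $\sqrt{\eta\Delta}\le\sqrt q(\lambda+\Delta)$ if $\zeta\le1$, and $\sqrt{\eta\Delta}\le\eta+\Delta\lesssim\ell n^{-1/2}+\Delta$ if $\zeta>1$. Since $e_0=0$, Proposition~\ref{pro:rec} yields
\begin{equation}\label{eq:e}
\|e_k\|_{\x}\lesssim\sqrt q\,\ell\,\Phi\qquad(0\le k\le\tau+1).
\end{equation}

It remains to change norms. H\"older's inequality in an eigenbasis of $\T$ shows that
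\[
\|\LK^{-a}\Sr v\|_\rho\le\|\T^{1/2}v\|^{1-2a}\|v\|^{2a}\qquad(v\in H).
\]
The right-hand side is at most $q^{1/2-a}\lambda^{-a}\|v\|_{\x}$ by \eqref{eq:q}. For $v=v_k$ it is $\lesssim\Lambda\Delta^{1-a}$ by \eqref{eq:v}. Now write
\[
\hat f-f_H=\Sr(\ho-P\omega_k)-\Sr v_k+(\Sr\omega_k-f_H),
\]
and bound the last term by Lemma~\ref{lem:pop}. For any integer $k$ with $\zeta\vee1\le k\le\tau+1$, we obtain
\begin{equation}\label{eq:final}
\|\LK^{-a}(\hat f-f_H)\|_\rho\lesssim q^{1/2-a}\lambda^{-a}\|\ho-P\omega_k\|_{\x}+\Lambda\Delta^{1-a}+\lambda^{\zeta-a}.
\end{equation}
Take $k=\tau$, so that $\ho-P\omega_k=e_\tau$. Inserting \eqref{eq:e} and $q\lesssim\ell\,t_{\theta,n}$ gives \eqref{eq:main}.
\end{proof}

\subsection{Proof for General Filter Functions}\label{sec:filter}

The distance between a general filter and iterated ridge regression is controlled by a single step of the latter. No further probabilistic estimate is required.

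\begin{proof}[Proof of Theorem~\ref{thm:main} for Algorithm~\ref{alg:filter}]
Stay on the same event. Let $k=\lfloor\zeta\rfloor+1$ and $r=k-\zeta-\frac12\in[-\frac12,\frac12]$. Inequality \eqref{eq:final} holds for any vector $\ho$, so by \eqref{eq:e} it suffices to prove $\|\ho-\ho_k\|_{\x}\lesssim\sqrt q\,\ell\,\Phi$.

Since $\zeta\le k\wedge\tau$, \eqref{eq:phi} and \eqref{eq:filter} give, for $0<u\le\kappa^2$,
\[
|\GL-\varphi_k|=|\GL\cdot(1-u\varphi_k)-\varphi_k\cdot(1-u\GL)|\le(E+kF)\frac{\lambda^\zeta}{(u+\lambda)^{\zeta+1}} .
\]
Put $w=\omega_k-\omega_{k-1}$. Then $\lambda^{k-1}\Ul^{-k}b=\ho_k-\ho_{k-1}=e_k-e_{k-1}+Pw$. Using also $\lambda^{1/2-r}(u+\lambda)^r\le(u+\lambda)^{1/2}$, we get
\begin{align}
\|\ho-\ho_k\|_{\x}&\lesssim\lambda^\zeta\|\Ul^{-\zeta-1/2}b\|
=\lambda^{1/2-r}\|\Ul^r(e_k-e_{k-1}+Pw)\|\notag\\
&\le\|e_k\|_{\x}+\|e_{k-1}\|_{\x}+\|\Ul^rP\Tl^{-r}\|\cdot\lambda^{1/2-r}\|\Tl^rw\| .\label{eq:step}
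\end{align}
As $w=\lambda^{k-1}\Sr^*\LK_\lambda^{-k}\LK^\zeta g$, we have
$\lambda^{1/2-r}\|\Tl^rw\|=\lambda^\zeta\|(\LK\LK_\lambda^{-1})^{\zeta+1/2}g\|_\rho\le R\lambda^\zeta$.

We claim that $\|\Ul^rP\Tl^{-r}\|\le\sqrt q\,(2+\Delta/\lambda)$. By \eqref{eq:q} and \eqref{eq:Delta}, for all $v\in H$,
\begin{align*}
\|\Tl^{1/2}Pv\|&\le\sqrt q\,\|Pv\|_{\x}\le\sqrt q\,\|\Ul^{1/2}v\|,\\
\|\Ul^{1/2}Pv\|&\le\sqrt q\,\|\Tl^{1/2}Pv\|
\le\sqrt q\,\big(\|\Tl^{1/2}v\|+\sqrt{\Delta+\lambda}\,\|v\|\big)
\le\sqrt q\,(2+\Delta/\lambda)\|\Tl^{1/2}v\| .
\end{align*}
The first line gives the claim at the exponent $-\frac12$, after taking adjoints, and the second gives it at $\frac12$. On the complexification of $H$, the map $z\mapsto\Ul^zP\Tl^{-z}$ is entire. Its norm depends only on $\operatorname{Re}z$, because imaginary powers of $\Ul$ and $\Tl$ are unitary. The three-lines theorem therefore gives the claim at $r$. (This is the classical interpolation proof of the Heinz inequality.)

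By \eqref{eq:e} and $\lambda^{\zeta-1}\le\Lambda$, the right-hand side of \eqref{eq:step} is now $\lesssim\sqrt q\,(\ell\,\Phi+\lambda^\zeta+\lambda^{\zeta-1}\Delta)\lesssim\sqrt q\,\ell\,\Phi$.
\end{proof}

\subsection{Proof for Sketched and Nystr\"om Regularized Algorithms}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
With the choices \eqref{eq:choice}, we have $t_{\theta,n}\lesssim t_n$, $(n\lambda^\gamma)^{-1/2}\le\lambda^\zeta$ and $\Lambda\mu^{1-a}=\lambda^{\zeta-a}$. Since $\mu\le\lambda$, also $\Lambda\mu\le\lambda^\zeta$. Insert these in \eqref{eq:main} and use $(\Delta/\mu)^{1-a}\le1+\Delta/\mu$.
\end{proof}

For the other two corollaries it suffices to show that $\Delta\lesssim\ell\,t_n\mu$ with probability at least $1-2\delta$. One then applies Corollary~\ref{cor:rate} and replaces $\delta$ by $\delta/3$.

\begin{proof}[Proof of Corollary~\ref{cor:sketch}]
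We use the block decomposition familiar from compressed sensing \cite{CRT}; see \cite{CNW} for a related argument for sketches. If $2\zeta+\gamma\le1$, then $\mu=1/n$. Otherwise $\mu\ge n^{-\alpha}$ with $\alpha=\frac{1\vee(2\zeta-1)}{2\zeta+\gamma}<1$. In both cases $\mu\ge1/n$ and $\eta\lesssim\ell\,t_n\mu$. Since $S^\perp=\ker(\G\Sx)$, by \eqref{eq:Delta} and \eqref{eq:cov} we need only prove that
\begin{equation}\label{eq:null}
\|\Sx v\|^2\lesssim\mu\qquad\text{whenever }\|v\|\le1\text{ and }\G\Sx v=0 .
\end{equation}

Let $d=\lceil2c_\gamma\mu^{-\gamma}+\ell\rceil$, and let $\Pi$ be the spectral projection of $\T$ for $[0,\mu]$. Then $\rank(I-\Pi)\le2\N(\mu)\le d$ and $\E\|\Pi x\|^2\le2\mu\N(\mu)\le\mu d$. The variables $Y_i=\|\Pi x_i\|^2/\kappa^2$ lie in $[0,1]$, so $\E e^{Y_i}\le e^{2\E Y_i}$. By Markov's inequality, $\sum_iY_i\le2n\E Y_1+\ell$ with probability at least $1-\delta/3$. Let $\hat\sigma_1\ge\hat\sigma_2\ge\cdots$ be the eigenvalues of $\Tx$, padded with zeros. As $\tr((I-\Pi)\Tx)\le\sum_{i\le d}\hat\sigma_i$, we obtain
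\begin{equation}\label{eq:tail}
\sum_{i>d}\hat\sigma_i\le\tr(\Pi\Tx)\le2\mu d+\frac{\kappa^2\ell}n\le3\kappa^2\mu d .
\end{equation}

Group the eigenvectors of $\Tx$ with nonzero eigenvalues, in order, into blocks spanning $H_1,\dots,H_N$. The first block has $2d$ vectors and each later one has $d$; the last block may be incomplete. We have $\log(1+N)\lesssim d$. Indeed, if $\gamma>0$, then $N\le n$ and $\mu^{-\gamma}\ge\lambda^{-\gamma}$, a fixed positive power of $n$. If $\gamma=0$, then $N\le\rank\T\le c_\gamma$ almost surely.

Condition on the sample. The unit sphere of each $\Sx H_j$ has a $\frac14$-net with at most $9^{2d}$ points, and the supremum of the modulus of a quadratic form on the sphere is at most twice its maximum on the net \cite[Lemmas 5.2 and 5.4]{Ver}. Apply \eqref{eq:JL} with $\epsilon=\frac14$ to all these points. Outside an event of probability $2N9^{2d}\exp(-m/(16c_0\log^\beta n))$, which is at most $\delta/3$ for $C$ large,
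\begin{equation}\label{eq:emb}
\tfrac12\|\w\|^2\le\|\G\w\|^2\le\tfrac32\|\w\|^2\qquad\text{for all }j\text{ and all }\w\in\Sx H_j .
\end{equation}

Take $v$ as in \eqref{eq:null}. Let $v^{(j)}$ be its component in $H_j$ and $\w_j=\Sx v^{(j)}$, so that $\Sx v=\sum_j\w_j$. For $j\ge2$,
\[
\|\w_j\|^2\le\hat\sigma_{jd}\|v^{(j)}\|^2\le\frac{\|v^{(j)}\|^2}{d}\sum_{(j-1)d<i\le jd}\hat\sigma_i .
\]
The Cauchy--Schwarz inequality and \eqref{eq:tail} give $\sum_{j\ge2}\|\w_j\|\le\kappa\sqrt{3\mu}$. Finally $\G\w_1=-\sum_{j\ge2}\G\w_j$, so $\|\w_1\|\le\sqrt3\sum_{j\ge2}\|\w_j\|$ by \eqref{eq:emb}. This proves \eqref{eq:null}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nys}]
Apply Lemma~\ref{lem:cov} to the sample $x_1,\dots,x_m$. Its empirical covariance vanishes on $S^\perp$, so \eqref{eq:Delta} gives $\Delta\le C_1(\ell+\log m^\gamma)/m\le C_1\ell\mu$.
\end{proof}

\section{Conclusion}

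The error bound of Lin and Cevher for projected iterated ridge regression follows from one error recursion, scalar estimates for the population iterates, and two Bernstein inequalities. The same recursion serves every smoothness level and every subspace, and other filters inherit the bound by comparison. It would be interesting to know whether this route also gives the rates under embedding conditions studied in \cite{WW}.

\end{document}
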